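# Reaching Pure Adaptive Search

Claude

*Autonomous unpublished manuscript*

## An Exact Realisation with Polynomial Overhead for Polynomial Rankings

**Abstract.** Pure Adaptive Search (PAS) converges in a number of iterations linear in the dimension, but each iteration needs a uniform point of an unknown level set. We consider objectives on a convex body in $\mathbf R^n$ which are an unknown strictly increasing function of an unknown polynomial, of degree at most a known $d$. Such objectives can have exponentially many local minima. We construct a search which uses only ranks and whose records are distributed exactly as the iterates of PAS. Its expected number of evaluations to any level is at most $O_d(n^d\log n)$ times that of PAS. Among searches based on localisation, this factor is optimal to within $O_d(\log^2 n)$. Pure Localisation Search itself is shown to have polynomial complexity on this class. When the level sets are also known to be convex, a Pure Localisation Search is Somewhat Adaptive, with bound $O_d(n^d\log^2 n)$. Only function evaluations are counted, not the computation between them.

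**Key words:** Global optimisation, random search, localisation, ranks, complexity.

## 1. Introduction

Pure Adaptive Search draws each new point uniformly from the set of points better than the last. On Lipschitz problems its expected number of iterations grows at most linearly with the dimension [17]. Baritompa, Zhang, Mladineo, Wood and Zabinsky [1] proposed to realise it by drawing from a known superset of the improving region. Their Pure Localisation Search (PLS) has the same records as PAS, so the issue is how many evaluations are wasted. They called a search Somewhat Adaptive (SAS) if it has the record values of PAS and its expected waiting times between records are at most some $\beta$. They established this for a class of functions of one variable, and raised the possibility of a $\beta$ polynomial in the dimension.

For their Lipschitz localisations, $\beta$ is exponential even on a cone (Section 6). The spherical version reappeared as LIPO [11], whose high-dimensional behaviour is discussed in [14]. For convex programs, random walks give nearly uniform improving points [2]. Fast methods using only comparisons are also known under convexity, for example [7, 13], but these do not reproduce PAS.

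The closest earlier work is that of Malherbe and Vayatis [10]. Like PAS, their algorithm RankOpt is unaffected by increasing transformations of the objective. For objectives ranked like a polynomial of known degree, it is the PLS which retains every point that some polynomial consistent with the observed ranks would make a record. They placed its convergence between that of Pure Random Search and that of PAS. The resulting upper bound is exponential in the dimension.

We prove three results for this class of objectives. The constants in the first and third depend on the degree $d$.

* A PLS supplemented by at most one extra evaluation per draw reproduces PAS exactly, at $O_d(n^d\log n)$ times its expected cost (Theorem 4.1). The same bound holds for the average of the first $k$ expected waiting times, for every $k$. It does not depend on the feasible body, the accuracy, the number of local minima or their degeneracy.
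* RankOpt itself has polynomial complexity, with a bound quadratic in the cost of PAS (Theorem 3.1).
* If the level sets are known to be convex, there is a PLS which is SAS in the literal sense of [1], with $\beta$ polynomial in $n$ (Theorem 5.1).

The first is the main result. The unknown transformation rules out interpolation, and exactness rules out free experiment, since an extra evaluation must never turn out to be a record. The key step is to find, at each level well above the record and below a fixed quantile, a point guaranteed to be harmless.

Three ideas are borrowed. Lemma 2.2 and its leave-one-out use adapt the inference argument of Kane, Lovett, Moran and Zhang [8], which was combined with anti-concentration in [6]. Measuring progress by the volume of a thickened convex set follows [9]. Our sequence of marker levels resembles nested sampling [15].

Section 2 sets out the framework and tools. Section 3 treats RankOpt, Section 4 the main algorithm, and Section 5 convex level sets. Section 6 gives lower bounds and states what is left open.

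## 2. Localisation from Ranks

Let $S\subset\mathbf R^n$ be a convex body and $\mu$ the uniform probability measure on it. Sets such as $\{q<t\}$ are subsets of $S$. Fix $d\ge1$. Let $\mathcal P$ be the space of polynomials of degree at most $d$, modulo constants, with dimension and norm
$$D=\binom{n+d}{d}-1,\qquad \|q\|=\max_S q-\min_S q .$$
The class $\mathcal F_d$ consists of the functions $f=\varphi\circ p$, with $p\in\mathcal P$ non-zero and $\varphi$ strictly increasing. We wish to minimise $f$, knowing only $S$ and $d$. The symbol $C_d$ denotes constants depending only on $d$.

Write $R(k)$ for the index of the $k$th record of a search, and $I_k=R(k)-R(k-1)$. Write $N^*(y)$ for the number of evaluations needed to find a value at most $y$. Put
$$\pi(y)=\mu\{f\le y\},\qquad \rho(x)=\mu\{p<p(x)\}.$$
We consider only levels with $\pi(y)>0$. The sets $\{p=t\}$ are null. Hence the value $\rho_k$ of $\rho$ at the $k$th iterate of PAS is a product of $k$ independent uniform variables. As in [17], it follows that
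$$E\ln(1/\rho_k)=k,\qquad E[N^*_{PAS}(y)]=1+\ln(1/\pi(y)).\tag{1}$$

**DEFINITION 2.1.** At any moment, the *consistent cone* $\mathcal V$ is the set of $q\in\mathcal P$ such that $q(x)\le q(x')$ whenever $x,x'$ have been evaluated and $f(x)\le f(x')$. For an evaluated point $u$, put
$$L(u)=\{x\in S: q(x)<q(u)\text{ for some }q\in\mathcal V\}.$$
Let $L_*$ be $L(u)$ for the best evaluated $u$, with $L_*=S$ initially. A *draw* is a point chosen uniformly from a set which is determined by the past and contains $L_*$. A search is *localising* if it makes infinitely many draws and all its other evaluation points lie outside the current $L_*$.

Since $p\in\mathcal V$, we have $L(u)\supseteq\{f<f(u)\}$. Also $L(u)\supseteq L_*$. Both $\mathcal V$ and $L(u)$ shrink as evaluations accumulate. The following is essentially [1, Theorem 3.1].

**THEOREM 2.1.** *For $f\in\mathcal F_d$, the record points of a localising search have the same joint distribution as the iterates of PAS.*

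*Proof.* Points outside $L_*$ are not records. Given the whole past, a draw conditioned to be a record is uniform on the improving region. Each draw is a record with probability at least the measure of that region. This measure is almost surely positive, so the next record does occur. □

We use five known facts. Here $T_d$ is the Chebyshev polynomial, for which $T_d(1)=1$ and $T_d'(1)=d^2$.

**FACT 1** (Remez and Markov; see [3]). *Let $g$ have degree at most $d$ on a segment $I$. If $|g|\le1$ on a fraction at least $\alpha$ of $I$, then $|g|\le T_d(2/\alpha-1)\le(4/\alpha)^d$ on $I$. Also $|g'|\le 2d^2\max_I|g|/|I|$.*

**FACT 2** ([4]). *If a polynomial $g$ of degree at most $d$ has $|g|\le1$ on a fraction at least $\alpha$ of a convex body in $\mathbf R^n$, then $|g|\le(4n/\alpha)^d$ on that body.* In particular,
$$\mu\{a\le q\le b\}\ge\alpha\quad\Longrightarrow\quad b-a\ge(\alpha/4n)^d\|q\|.\tag{2}$$

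**FACT 3** ([12]). *Let $A\subseteq S$ be relatively open and $s>1$. Let $A^{(s)}$ be the union of $A$ and all segments in $S$ of which $A$ occupies a fraction greater than $1/s$. Then $1-\mu(A^{(s)})\le(1-\mu(A))^s$.*

We apply Fact 3 to intersections of $S$ with semialgebraic sets. Their boundaries are null, so they may be replaced by their interiors.

**FACT 4** ([16]). *For each $\varepsilon>0$ there are $C,c>0$ with the following property. Take $m\ge CD$ independent points from any distribution on $S$. With probability at least $1-e^{-cm}$, every set $\{q\in J\}$, with $q$ of degree at most $d$ and $J$ an interval, has empirical frequency within $\varepsilon$ of its probability.*

This holds because these sets have VC dimension $O(D)$.

**FACT 5** ([5]). *A closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.*

The first lemma says that a polynomial cannot rise much faster above a band of values than it does within the band.

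**LEMMA 2.1.** *Let $q$ be non-constant of degree at most $d$, and let $K\ge1$. If $\mu\{a\le q\le b\}\ge\alpha>0$ and $0<\mu\{q<c\}\le\min(K\alpha,1/2)$, then $c-a\le(8K)^d(b-a)$.*

*Proof.* Put $A=\{a\le q\le b\}$ and $w=\mu\{q<c\}$. Then $(1-\alpha)^{2K}\le e^{-2w}<1-w$. By Fact 3, $A^{(2K)}$ contains a point with $q\ge c$. Apply Fact 1 to $q-a$. □

The second lemma limits the number of points whose values cannot be inferred from the ranks of the others.

**LEMMA 2.2.** *Let $x_0,\dots,x_r\in S$ and $\Lambda\ge1$. Suppose that for each $i=1,\dots,r$ there are $q_i\in\mathcal P$ and $\gamma_i>0$ such that*

(a) *the sequence $(q_i(x_l))_{l\ne i}$ is non-decreasing, with total increase at most $\Lambda\gamma_i$;*

(b) $|q_i(x_i)-q_i(x_{i-1})|\ge q_i(x_{i-1})-q_i(x_0)+\gamma_i$.

*Then $r\le D\log_2(11\Lambda)$.*

*Proof.* Put $a_{il}=q_i(x_l)-q_i(x_{l-1})$ for $1\le i,l\le r$, and $s_i=|a_{ii}|-\sum_{l<i}|a_{il}|$. By (b), $s_i\ge\gamma_i$. By (a), $|a_{ii}|\le(1+\Lambda)s_i$ and
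$$\sum_l|a_{il}|\le\Lambda\gamma_i+2|a_{ii}|\le5\Lambda s_i .$$
The matrix $M=(a_{il}/s_i)$ has rank at most $D$. So the $2^r$ vectors $Mz$, $z\in\{0,1\}^r$, lie in a space of dimension at most $D$, and they have maximum norm at most $5\Lambda$.

If $i$ is the last index at which $z$ and $z'$ differ, then $|(Mz-Mz')_i|\ge1$. Comparing the volumes of balls in this space gives $2^r\le(1+10\Lambda)^D$. □

## 3. Pure Localisation Search (PLS)

RankOpt for polynomial rankings [10] is, up to null sets, the PLS which always draws uniformly from $L_*$.

**THEOREM 3.1.** *There is an absolute constant $C$ such that, for RankOpt on any $f\in\mathcal F_d$,*
$$E[N^*(y)]\le C\,dD\,P\,(P+\ln n),\qquad\text{where }P=E[N^*_{PAS}(y)].$$

*Proof.* Write $\pi=\pi(y)$ and $\Lambda=(128n/\pi)^d$. Divide the evaluations into blocks of length $m$. Here $m$ is a multiple of 16, of order $D\log_2(11\Lambda)$ with a sufficiently large absolute constant. Consider a block begun before level $y$ is reached. Let $L$ be the localisation at its start, so that $\mu(L)\ge\pi$.

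First let $X_1,\dots,X_m$ be *independent* and uniform on $L$. Call a point $x$ of a set $Y$ *exposed* in $Y$ if some $q$ is consistent with the ranking of $Y\setminus\{x\}$ and is strictly smaller at $x$ than at every other point of $Y$.

Suppose that the event of Fact 4 holds with $\varepsilon=1/32$. We claim that every subset $Y$ of the sample with $|Y|>m/2$ has at most $m/8$ exposed points. Let $z$ be the best point of $Y$ and $x_0$ the $(m/16)$th best. List the exposed points worse than $x_0$ in increasing order as $x_1,\dots,x_r$, with witnesses $q_i$.

The set $\{q_i(z)\le q_i\le q_i(x_0)\}$ contains at least $m/16$ sample points, so its measure is at least $\pi/32$. By (2),
$$\gamma_i=q_i(x_0)-q_i(z)\ge\|q_i\|/\Lambda .$$
Since $q_i(x_i)<q_i(z)$, Lemma 2.2 applies and gives $r\le m/16$. This proves the claim.

Condition on the unordered sample and reveal $X_m,X_{m-1},\dots$ in turn. On the event above, for $l>m/2$, the point $X_l$ is exposed in $\{X_1,\dots,X_l\}$ with conditional probability at most $1/4$. The probability that every $X_l$ is so exposed is therefore at most
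$$e^{-cm}+2^{-m}\le e^{-2c_0m},$$
for an absolute constant $c_0>0$.

Now consider the actual block. Each of its points is exposed among the points of the block up to that time. On the event that the final localisation has measure at least $e^{-c_0}\mu(L)$, the density of the block with respect to the independent sample is at most $e^{c_0m}$. That event thus has probability at most $e^{-c_0m}\le1/2$.

The localisation can shrink by the factor $e^{-c_0}$ at most $\ln(1/\pi)/c_0$ times before $y$ is reached. The expected number of blocks is therefore at most $2(1+\ln(1/\pi)/c_0)$. Multiply by $m$ and use (1). □

## 4. Calibrated Localisation Search (CLS)

The second factor of $P$ in Theorem 3.1 arises because the localisation may contain points at very different heights. We remove it by comparing such a point with a *companion*, predicted to have the same value and guaranteed not to be a record.

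Put $v_i=2^{-i-2}$. The parameters are a small $\delta=\delta(d)\le1/40$ and an integer $m=\lceil C_dD\ln(2n)\rceil$, both fixed below. The search selects evaluated points $u_0,u_1,\dots$, called *markers*. For $i\ge5$ define
$$H_i=\{x\in S:\ q(u_i)\le q(x)\le2q(u_{i-5})-q(u_i)\text{ for all }q\in\mathcal V\}.$$
The markers must satisfy
$$v_i\le\mu\{q<q(u_i)\}\le(1+\delta)v_i\quad\text{for all non-zero }q\in\mathcal V,\tag{$A_i$}$$
$$\mu\big(L(u_{i-1})\setminus H_i\big)\le(1+\delta)v_i\quad\text{if }i\ge5.\tag{$B_i$}$$
These conditions depend only on the evaluated points and their ranks. Once true, they remain true.

For non-zero $q\in\mathcal V$, the set $\{q(u_i)\le q<q(u_{i-1})\}$ has measure at least $v_i/2$. So (2) gives
$$q(u_{i-1})-q(u_i)\ge g_i\|q\|,\qquad g_i=(v_i/8n)^d.\tag{3}$$
For $i\ge5$ we also have $L(u_i)\subseteq L(u_{i-1})\setminus H_i$, so $\mu(L(u_i))\le(1+\delta)v_i$.

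Stage 4 of the search looks for $u_0,\dots,u_4$, and stage $j\ge5$ looks for $u_j$. In stage $j\ge5$ put
$$\mathcal Q=\{q\in\mathcal V:q(u_0)-q(u_1)=1\},\qquad \eta_j=\frac{g_j}{100D},\qquad \mathcal G=\mathcal Q+\eta_j\mathcal B,$$
where $\mathcal B$ is the unit ball of $\mathcal P$. By (3), every non-zero member of $\mathcal V$ is a positive multiple of a member of $\mathcal Q$, and $1\le\|q\|\le(64n)^d$ on $\mathcal Q$. Thus $\mathcal G$ is a convex body. A *guess* is any $\hat q\in\mathcal Q$ within $\eta_j$ of the centroid of $\mathcal G$.

**DEFINITION 4.1.** Calibrated Localisation Search (CLS)

*Initial Step:* Set $j=4$.

*Iterative Step (one round):*

(i) Fix the localisation. Set $L=S$ if $j=4$, and $L=L(u_{j-1})$ otherwise. Keep $L$ fixed for the round.

(ii) Evaluate. Do the following $2m$ times. Draw $x$ uniformly from $L$. If $j\ge11$, take a current guess $\hat q$. If moreover $\hat q(u_{j-4})\le\hat q(x)\le\hat q(u_4)$, choose a companion $x'\in S$ with
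$$\hat q(x')=\hat q(x),\qquad q(x')\ge q(u_{j-2})\ \text{ for all }q\in\mathcal V.\tag{4}$$
Then evaluate $x$, followed by its companion if it has one.

(iii) Update the markers. If evaluated points can serve as the markers sought in stage $j$, select them and increment $j$.

All choices are made by fixed measurable rules. Lemma 4.1 shows that companions exist.

**THEOREM 4.1.** *For every convex body $S$ and every $f\in\mathcal F_d$, the record points of CLS have the same joint distribution as the iterates of PAS. Moreover, with $\beta=C_dD\ln(2n)$,*
$$E[N^*_{CLS}(y)]\le\beta\,E[N^*_{PAS}(y)]\quad\text{for all }y,\qquad E[R(k)]\le\beta k\quad\text{for all }k.$$

**COROLLARY 4.1.** *For $f=\varphi\circ p\in\mathcal F_d$ and $0<\epsilon<1$, CLS finds a point with $p(x)-\min_Sp\le\epsilon\|p\|$ after an expected number of evaluations at most $\beta+\beta n\ln(d^2/\epsilon)$.*

The proof uses three lemmas. The first supplies companions, the second limits how often a comparison can be informative, and the third shows that a round with few informative comparisons is likely to succeed.

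**LEMMA 4.1.** *Let $\delta=\delta(d)$ be sufficiently small. Suppose that $i\ge5$ and that $u_0,\dots,u_{i+2}$ have been selected. Let $\hat q\in\mathcal V$ be non-zero and $\hat q(u_i)\le t\le\hat q(u_{i-1})$. Then there is $x'\in S$ with $\hat q(x')=t$ and $q(x')\ge q(u_{i+2})$ for all $q\in\mathcal V$.*

Taking $5\le i\le j-4$ gives (4).

*Proof.* Put $\Gamma=e^{26d^2}$ and $\Lambda_0=3072^d$. Choose $\theta\in(0,1)$ so small that $\theta'=2d^2\Gamma\theta<1$ and
$$T_d(1+2\theta)\le1+4d^2\theta,\qquad T_d\Big(\frac2{1-\theta'}-1\Big)\le1+\frac1{\Lambda_0}.\tag{5}$$
Set $\delta=\theta/40$, $\kappa=1+2d^2\theta$ and $v=v_{i+1}$. We shall find a segment which meets level $t$ and lies almost entirely in $H_i\cup H_{i+1}$.

For $l=i,i+1$, the set $\{\hat q<\hat q(u_{l-1})\}\setminus H_l$ has measure at most $(1+\delta)v_l$, by $(B_l)$. Its subset $\{\hat q<\hat q(u_l)\}$ already has measure at least $v_l$. Hence
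$$Z=\{\hat q(u_{i+1})\le\hat q<t\}\setminus(H_i\cup H_{i+1})\quad\text{satisfies}\quad\mu(Z)\le3\delta v.$$

Let $F(\tau)=\mu\{t-\tau<\hat q<t\}$ and $\tau_0=t-\hat q(u_{i+1})$. The conditions $(A_l)$ give
$$v/2\le F(\tau)\le6v\le1/2\qquad(\tau\ge\tau_0).$$
Take the first $\tau=\kappa^l\tau_0$, $l\ge0$, for which $F(\kappa\tau)\le(1+\theta/4)F(\tau)$. Then $(1+\theta/4)^l\le12$, so $l\le12/\theta$ and $\kappa\tau\le\Gamma\tau_0$.

Put $A=\{t-\tau<\hat q<t\}\setminus Z$. Its measure $a$ satisfies $(1-6\delta)F(\tau)\le a\le1/2$. By Fact 3,
$$\mu(A^{(1+\theta)})\ge1-(1-a)^{1+\theta}\ge(1+\theta/2)a>(1+\theta/4)F(\tau)\ge F(\kappa\tau).\tag{6}$$
On each segment used to form $A^{(1+\theta)}$, Fact 1 and (5) give
$$|\hat q-(t-\tau/2)|\le(1+4d^2\theta)\tau/2\le\Gamma\tau_0.\tag{7}$$
In particular, $\hat q\ge t-\kappa\tau$ throughout $A^{(1+\theta)}$. By (6), one of these segments, say $I$, must therefore contain a point with $\hat q\ge t$. It also meets $A$, so it contains a point $x'$ with $\hat q(x')=t$.

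Let $I'\subseteq I$ be a segment of length $|I|/(2d^2\Gamma)$ containing $x'$. By (7) and the derivative bound in Fact 1, $\hat q\ge t-\tau_0=\hat q(u_{i+1})$ on $I'$. Thus $A\cap I'\subseteq H_i\cup H_{i+1}$. Since $|I\setminus A|<\theta|I|$, the set $A$ occupies a fraction at least $1-\theta'$ of $I'$.

Now take any non-zero $q\in\mathcal V$ and put $\Delta=q(u_{i-5})-q(u_{i+1})$. On $H_i\cup H_{i+1}$ we have $|q-q(u_{i-5})|\le\Delta$. Fact 1 and (5) yield
$$q(x')\ge q(u_{i+1})-\Delta/\Lambda_0.$$
Finally, apply Lemma 2.1 to the values $q(u_{i+2}),q(u_{i+1}),q(u_{i-5})$, with $\alpha=v_{i+2}/2$ and $K=384$. It gives $\Delta\le\Lambda_0\,(q(u_{i+1})-q(u_{i+2}))$, and so $q(x')\ge q(u_{i+2})$. □

Call a draw in a stage $j\ge5$ a *cut* if evaluating it and its companion, if any, reduces the volume of $\mathcal G$ to at most $2/3$ of its previous value.

**LEMMA 4.2.** (i) *There are at most $C_dD(j+\ln n)$ cuts in all stages up to and including stage $j$.*

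(ii) *In stage $j\ge11$, a draw $x$ is a cut if it lies in the current $L(u_{j-1})$ and $p(u_{j-5})<p(x)<p(u_5)$.*

*Proof.* The body $\mathcal G$ never grows. It lies in a ball of radius $(64n)^d+1$, and up to stage $j$ it contains a ball of radius $\eta_j$. Comparing volumes gives (i).

For (ii), consider a functional $\ell(q)=q(z)-q(z')$ with $z,z'\in S$, so that $|\ell(q)|\le\|q\|$. We claim that a cut occurs whenever the following three conditions hold:

* $\ell(\hat q)\ge0$;
* $|\ell(q)|\ge g_j$ for some $q$ in the old $\mathcal Q$;
* the new ranks impose $\ell\le0$ on $\mathcal V$.

The old $\mathcal Q$ contains $\hat q$ and a positive multiple of $p$. The range of $\ell$ on it therefore contains $0$, and so has length at least $g_j$. The distribution of $\ell$ over the old $\mathcal G$ then has density at most $D/g_j$. To see this, take the two cones over any section, with apexes at the extremes of $\ell$.

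If $c$ is the old centroid, the new $\mathcal G$ lies in
$$\{\ell\le\eta_j\}\subseteq\{\ell\le\ell(c)+2\eta_j\}.$$
By Fact 5, the fraction of volume remaining is at most $1-1/e+2\eta_jD/g_j<2/3$. This proves the claim. We apply it in three cases, using (3) in each.

*Case 1.* $\hat q(x)<\hat q(u_{j-4})$. Take $\ell(q)=q(u_{j-5})-q(x)$. Then $\ell(\hat q)\ge g_j$, while evaluating $x$ imposes $\ell\le0$.

*Case 2.* $\hat q(x)>\hat q(u_4)$. The same applies to $\ell(q)=q(x)-q(u_5)$.

*Case 3.* The draw has a companion $x'$. Some $q\in\mathcal Q$ has $q(x)<q(u_{j-1})$, and then $q(x')-q(x)\ge g_j$ by (4). As $\hat q(x')=\hat q(x)$, one of the functionals $q\mapsto\pm(q(x')-q(x))$ satisfies all three conditions. □

A round *fails* if it does not complete its stage.

**LEMMA 4.3.** *Let the constant in $m=\lceil C_dD\ln(2n)\rceil$ be sufficiently large. Conditionally on the past, a round in which $X$ cuts are made satisfies*
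$$\Pr[\text{the round fails}]\le\frac12+\frac{300}{\delta m}E[X].$$

*Proof.* Let the stage be $j$, and put $\xi=\delta v_j/20$. In every stage $\mu(L)\le128v_j$.

*The first half of the round.* Let $\nu$ be the empirical measure of the first $m$ draws, scaled to total mass $\mu(L)$. With probability at least $3/4$, it is within $\xi$ of $\mu(\,\cdot\cap L)$ on all the sets of Fact 4. We condition on a first half for which this holds.

Let $u$ be one of these draws, with $f(u)\le f(u_{j-1})$ if $j\ge5$. Let $q\ne0$ be consistent with the ranks so far. Both $\{q<q(u)\}$ and $\{p<p(u)\}$ lie in $L$. Consistency gives
$$\nu\{q<q(u)\}\le\nu\{p<p(u)\},\qquad\nu\{q\le q(u)\}\ge\nu\{p\le p(u)\}.$$
Consequently
$$|\mu\{q<q(u)\}-\rho(u)|\le2\xi.\tag{8}$$

If $j=4$, there are draws $u_i$ with $\rho(u_i)\in[v_i+2\xi,v_i+4\xi]$ for $0\le i\le4$. By (8) they satisfy $(A_i)$, and the round succeeds.

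Now let $j\ge5$. Since $L\supseteq\{\rho<2v_j\}$, there are draws $u,u'$ with
$$\rho(u)\in[v_j+2\xi,v_j+4\xi],\qquad\rho(u')\in[v_j+9\xi,v_j+11\xi].$$
By (8), $u$ satisfies $(A_j)$. Also $\mu\{q(u)\le q\le q(u')\}\ge\xi$ for every consistent $q\ne0$. Lemma 2.1 then gives
$$0<q(u_{j-5})-q(u)\le\Lambda_1\,(q(u')-q(u)),\qquad\Lambda_1=(7680/\delta)^d.\tag{9}$$

*The second half of the round.* It remains to obtain $(B_j)$ with $u_j=u$. Put $h=\min(5,j-5)$, and cover $L$ by the four sets
$$L^0=L\cap\{p<p(u')\},\qquad L^1=L\cap\{p(u')\le p\le p(u_{j-5})\},$$
$$L^2=L\cap\{p(u_{j-5})<p<p(u_h)\},\qquad L^3=L\cap\{p\ge p(u_h)\}.$$
We have $\mu(L^0)\le v_j+11\xi$. Write $H$ and $L'$ for $H_j$ and $L(u_{j-1})$ at the end of the round. The round succeeds if
$$\mu(L^1\setminus H)+\mu(L^2\cap L')+\mu(L^3\cap L')\le9\xi.\tag{10}$$

To bound the first term, add one independent imaginary draw to the $m$ draws of the second half. For each of these $m+1$ points $x$, let $\mathcal V_x$ be the cone determined by the other $m$ points together with everything evaluated before the second half. Call $x$ exceptional if $x\in L^1$ and some $q\in\mathcal V_x$ violates
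$$q(u)\le q(x)\le2q(u_{j-5})-q(u).$$
List the exceptional points in increasing order of $p$ as $x_1,\dots,x_r$, with witnesses $q_i$. Put $x_0=u'$ and $\gamma_i=q_i(u')-q_i(u)$.

Condition (a) of Lemma 2.2 follows from (9). Either kind of violation gives
$$|q_i(x_i)-q_i(x_{i-1})|\ge q_i(x_{i-1})-q_i(u),$$
which is (b). Hence $r\le C_dD$. The definition of an exceptional point is symmetric in the $m+1$ draws, and the imaginary draw is exceptional whenever it lies in $L^1\setminus H$. Therefore
$$E\,\mu(L^1\setminus H)\le C_dD\,\mu(L)/m.$$

For the third term, call $x\in L^3$ exceptional if $q(x)<q(u_{j-1})$ for some $q\in\mathcal V_x$. Repeat the argument with $x_0=u_h$ and $\gamma_i=q_i(u_h)-q_i(u_{j-1})$. By (3), $\gamma_i\ge g_6\|q_i\|$, so Lemma 2.2 applies with $\Lambda=1/g_6$. Thus
$$E\,\mu(L^3\cap L')\le C_dD\ln(2n)\,\mu(L)/m.$$

The set $L^2$ is empty unless $j\ge11$. Throughout the round, the current $L(u_{j-1})$ contains $L'$. Summing the conditional probabilities of a cut over the last $m$ draws, and using Lemma 4.2(ii), gives
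$$E\,\mu(L^2\cap L')\le E[X]\,\mu(L)/m.$$

Now $\mu(L)/(9\xi)\le300/\delta$. By Markov's inequality and the choice of $m$, (10) fails with probability at most $1/4+300E[X]/(\delta m)$. Averaging over the first half completes the proof. □

*Proof of Theorem.* Every set $L$ used for drawing contains $L_*$. By (4), companions lie outside $L_*$. So CLS is localising, and Theorem 2.1 gives the first assertion.

Let $\sigma$ be either $N^*_{CLS}(y)$ or $R(k)$. Let $T$ be the number of rounds begun before evaluation $\sigma$ is made, and let $J$ be the stage of the last of them. At most $J$ of these rounds succeed. By Lemma 4.2(i), they contain at most $C_dD(J+\ln n)$ cuts.

Whether a round is counted in $T$ is known at its start. We may therefore sum Lemma 4.3 over the rounds to obtain, for every integer $t$,
$$E[\min(T,t)]\le E[J]+\tfrac12E[\min(T,t)]+\frac{C_dD}{m}\big(E[J]+\ln n\big).$$
Hence $E[T]\le C_dE[J]$. A round has at most $4m$ evaluations, so
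$$E[\sigma]\le C_dD\ln(2n)\,E[J].\tag{11}$$

If $J\ge5$, the improving region at the start of the last round has measure at most $(1+\delta)v_{J-1}\le2^{-J}$. For $\sigma=N^*_{CLS}(y)$, this region contains $\{f\le y\}$, so
$$J\le4+\log_2(1/\pi(y)).$$
For $\sigma=R(k)$, its measure is at least the value $\rho_k$ of $\rho$ at the $k$th record, so
$$J\le4+\log_2(1/\rho_k).$$
Both bounds in the theorem now follow from (1) and (11). □

*Proof of Corollary.* Let $x_*$ minimise $p$. Fact 1 gives $p(x_*+t(x-x_*))-p(x_*)\le td^2\|p\|$ for $x\in S$ and $0\le t\le1$. The target set thus contains a copy of $S$ scaled by $\epsilon/d^2$. Apply (1) and the theorem. □

## 5. Linking PLS to SAS for Convex Level Sets

Theorem 4.1 bounds the waiting times on average, whereas SAS requires a bound on each $E(I_k)$. Convexity of the level sets gives this stronger property and makes companions unnecessary. The objectives covered include every elliptical cone, with unknown apex and shape, and every strictly increasing function of one.

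**THEOREM 5.1.** *There is a PLS, using only ranks, which is SAS with $\beta=C_dD\ln^2(2n)$ for every $f\in\mathcal F_d$ whose sets $\{f<y\}$ are all convex. For these $f$ it also satisfies the two bounds of Theorem 4.1.*

*Proof.* Restrict $\mathcal V$ to polynomials whose sets $\{q<t\}$ are convex, and define $L(u)$ from this smaller cone. Run CLS without guesses or companions, replacing $(B_j)$ by
$$\mu(L(u_j))\le(1+\delta)v_j .$$
The sets used for drawing decrease and contain the improving region. The search is therefore a PLS, and its records are those of PAS.

We first show that every round succeeds with conditional probability at least $1/2$. The first half of the proof of Lemma 4.3 is unchanged. For $j\ge5$ it provides $u,u'$ satisfying (8) and (9). For any consistent $q\ne0$, the set
$$A=\{q(u)\le q<q(u_{j-1})\}\subseteq L$$
has measure at least $v_j-6\xi$.

Suppose that $j\ge6$. Each $x\in L$ belongs to a convex set $K=\{q_0<q_0(u_{j-1})\}\subseteq L$, where $q_0$ was consistent at the start of the round. We have $\mu(L\setminus K)\le2\delta v_j$ and $\mu(K)\le3v_j$. Thus $A$ occupies a fraction at least $1/6$ of $K$. If $j=5$, take $K=S$ instead, and the fraction is at least $1/256$. In both cases Fact 2 and (9) give
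$$|q(x)-q(u)|\le(1024n)^d\Lambda_1\,(q(u')-q(u))\qquad(x\in L).$$

The leave-one-out argument now applies to the whole of $L\cap\{p\ge p(u')\}$. Call $x$ exceptional if $q(x)<q(u)$ for some $q\in\mathcal V_x$, and take $x_0=u'$ and $\gamma_i=q_i(u')-q_i(u)$. At the end of the round,
$$E\,\mu\big(L(u)\cap\{p\ge p(u')\}\big)\le C_dD\ln(2n)\,\mu(L)/m.$$
With the constant in $m$ large enough, this measure exceeds $9\xi$ with probability at most $1/4$. This proves the assertion about rounds. The two bounds of Theorem 4.1 follow as before.

It remains to bound each waiting time. If the $k$th record occurs in stage $j$, put $Z_k=v_j/\rho_k$. This record must be broken by the time a marker $u_i$ with $(1+\delta)v_i<\rho_k$ is selected. Once the current round has finished, each stage takes at most two rounds in expectation. Hence, with $C$ denoting absolute constants,
$$E(I_{k+1})\le Cm\,\big(1+E\ln(1+Z_k)\big).\tag{12}$$

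Let $s$ be the number of stages completed between records $k$ and $k+1$. Then $Z_{k+1}=2^{-s}Z_k/U$, where $U$ is uniform on $(0,1)$ and independent of $(s,Z_k)$.

While record $k$ stands and fewer than eight further stages are complete, a draw breaks it with probability at most $2^8/Z_k$. Completing eight stages takes at most $34m$ draws in expectation. So, given the history up to record $k$, we have $\Pr[s<8]\le1/8$ whenever $Z_k\ge Cm$. In that case $E[2^{-s/2}]\le1/4$.

Since $E[U^{-1/2}]=2$, we obtain
$$E\sqrt{Z_{k+1}}\le\tfrac12E\sqrt{Z_k}+2\sqrt{Cm},\qquad E\sqrt{Z_1}\le2.$$
Thus $E\sqrt{Z_k}\le C\sqrt m$ for all $k$. Jensen's inequality and (12) give
$$E(I_{k+1})\le Cm\ln m\le C_dD\ln^2(2n).\qquad\square$$

## 6. Lower Bounds and Open Questions

For fixed $d$, the dimension $D$ is of order $n^d$. No localising search for $\mathcal F_d$ can improve this power.

**THEOREM 6.1.** *For every localising search and every $f\in\mathcal F_d$, there is a level $y$ with*
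$$E[N^*(y)]\ge\frac{D}{2(1+\ln D)}\,E[N^*_{PAS}(y)].$$

*Proof.* Let $\Phi(x)\in\mathbf R^D$ list the non-constant monomials at $x$. Suppose that $\Phi(x)$ lies outside the affine hull of the images of the evaluated points. Then some polynomial of degree at most $d$ vanishes at all the evaluated points and is negative at $x$. Hence $x\in L_*$.

It follows that only draws can enlarge this hull. While the hull is a proper affine subspace, $\mu(L_*)=1$. The first $D$ draws are therefore independent and uniform on $S$. Taking $\pi(y)=1/D$, we find
$$E[N^*(y)]\ge\sum_{l=0}^{D-1}(1-1/D)^l\ge D/2.$$
Now use (1). □

For comparison, we justify the statement about Lipschitz localisations in Section 1, by a volume argument of the kind used in [14]. Let $n\ge3$, let $S$ be a ball or regular simplex centred at the origin, and let $f$ be its gauge. While the record exceeds $1/2$, each region removed by the corresponding Spherical or Simplicial PLS of [1] has measure at most $2^{-n}$. The probability of reaching level $1/2$ within $2^{n-3}$ evaluations is thus at most $1/4$. By (1), $4n$ records suffice with probability at least $3/4$. Hence $E[R(4n)]\ge2^{n-4}$, and any SAS bound satisfies $\beta\ge2^{n-6}/n$.

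Our upper bounds concern evaluations only. Membership of $L(u)$ in Definition 2.1 is a linear programming problem, but we give no efficient method for drawing from this set or for finding markers and companions. Polynomial running time on all of $\mathcal F_d$ cannot be expected for $d\ge2$, since quadratic minimisation on a cube is NP-hard.

Two questions remain. We have not determined whether the second factor of $P$ in Theorem 3.1 is necessary for RankOpt. Nor have we shown that the individual waiting times, as opposed to their averages, can be bounded uniformly over $\mathcal F_d$.
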